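# A Short Proof that Few Predictions Suffice for the Bahncard Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drygala, Nagarajan and Svensson (2023) showed that, for fixed $\varepsilon>0$, a $(1+\varepsilon)$-approximate solution to the Bahncard problem can be found from $O((N/T)\log T)$ predictions of the total ticket cost of an interval. Here $N$ is the number of days and $T$ is the validity period of a card. We give a short, self-contained proof of this theorem and of its instance-dependent form. The algorithm is a single recurrence that records how far a given budget can take the traveler. It also lowers the dependence on $1/\varepsilon$ from exponential to linear. A separate counting argument shows that the factor $\log T$ is necessary.

## 1 INTRODUCTION

Learning-augmented algorithms use forecasts to improve on worst-case guarantees for online problems (Lykouris and Vassilvitskii, 2018; Purohit et al., 2018). Forecasts take data and computation to produce, so one would like to use few of them. Drygala et al. (2023) studied such costly predictions for rent-or-buy problems. Their main technical result is that a near-optimal solution to the Bahncard problem can be computed after seeing very little of the instance.

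Their proof grows a tree of candidate purchase days. Every candidate for one card generates a list of candidates for the next, and long instances are cut into pieces to limit the depth of the tree. In this paper we show that no branching is needed: among partial solutions with the same budget, it is enough to remember the one that gets furthest.

### 1.1 The Bahncard Problem with Interval Predictions

A traveler needs tickets of total price $c_i\ge 0$ on each day $i=0,\dots,N-1$. A card costs $B>0$. If bought on day $s$, it *covers* the days in $[s,s+T)$, where we may assume $1\le T\le N$. On covered days, prices are multiplied by $\beta\in[0,1)$. A *schedule* is a set $S$ of purchase days, and

$$\mathrm{cost}(S)=B|S|+\sum_{i\text{ covered}}\beta c_i+\sum_{i\text{ uncovered}}c_i .$$

We write $\mathrm{opt}$ for the minimum cost.

The algorithm knows $N,T,B,\beta$. It learns about the prices by adaptively querying an *interval estimator*, which returns the exact value of $\sum_{i\in I}c_i$ for an interval $I$ of days. It then outputs a schedule.

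The instance-dependent bound of Drygala et al. uses the following parameter. In the *doubled instance*, cards last $2T$ days and may be bought only on multiples of $T$. Let $b'$ be the number of cards in an optimal solution of that instance, and put

$$b=\min\{N/T,\;2b'\}.$$

Their Theorem 3.7 gives a $(1+\varepsilon)$-approximation with

$$O\!\left(\frac NT+\Big(\frac b\varepsilon\Big)^{b}\log T\right)\tag{1}$$

queries. By splitting the instance, their Appendix C.1 obtains the bound

$$(1/\varepsilon)^{O(1/\varepsilon)}\cdot\frac NT\log T.\tag{2}$$

In asymptotic bounds we read $\log T$ as $\max\{1,\log T\}$.

### 1.2 Our Contributions

**One recurrence for both bounds:** We prove in Theorem 2.3 that

$$O\!\left(\frac NT+\frac b\varepsilon\log T\right)$$

queries suffice. This implies (1), and it implies (2) because $b\le N/T$.

The proof measures progress in ticket value instead of in days, so that an expensive day needs no special treatment. It consists of a coarse estimate of the optimum, one induction, and one pass along an optimal schedule. It does without the earlier proof's light and heavy intervals, recursive candidate sets, shifting of an optimum onto the candidates, offline shortest-path solver, and splitting of the instance. No outside result is used.

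**A matching lower bound:** Drygala et al. prove that $\Omega(N/T)$ queries are necessary. Theorem 2.1 raises this to $\Omega((N/T)\log T)$, which matches the upper bound for small fixed $\varepsilon$. The proof of the upper bound does not depend on it.

As in the theorem we reprove, the estimator is exact. We do not revisit that paper's results on ski rental or on erroneous predictions.

### 1.3 Related work

Fleischer (2001) introduced the Bahncard problem and solved its offline version by a shortest-path computation. Bamas et al. (2020) consider a predictor that proposes an entire schedule, while Zhao et al. (2024) use forecasts for the next $T$ days. Neither aims to minimize the number of queries.

The closest work is Drygala et al. (2023), which contains the only earlier proof of (1) and (2) that we know of. We keep several of its ideas: a first round of queries on blocks of length $T$ to estimate the optimum and its number of cards, a permitted loss of order $\varepsilon\,\mathrm{opt}/b$ per card, binary search for purchase days, and skipping the days that a card covers. Our lower bound adapts the two-ticket construction in their Theorem 3.3.

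**Few Predictions** Limits on the number of predictions have also been studied for caching (Im et al., 2022), for caching and metrical task systems (Sadek and Eliáš, 2024), for ski rental, secretary and scheduling problems (Benomar and Perchet, 2023), and for metric matching (Shin and Vajanopath, 2026).

**Dynamic programs indexed by value** Indexing a table by rounded objective value goes back at least to the knapsack scheme of Ibarra and Kim (1975). Storing the furthest point reachable at each cost is familiar from edit distance (Ukkonen, 1985; Myers, 1986). Closest in technique are Compton et al. (2020), who replace an exhaustive search in weighted interval scheduling by a table of the shortest time prefix that achieves each rounded reward. We apply this known device on an axis of ticket value, where each table entry has only two predecessors and needs only one binary search.

## 2 BUYING CARDS FROM FEW PREDICTIONS

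It suffices to treat $\beta=0$. Indeed,

$$\mathrm{cost}(S)=\beta\sum_i c_i+\Big(B|S|+\sum_{i\text{ uncovered}}(1-\beta)c_i\Big).$$

The first term is nonnegative and independent of $S$. The second is the cost in an instance with $\beta=0$ and prices $(1-\beta)c_i$, whose estimator we simulate by scaling the answers. A $(1+\varepsilon)$-approximation for that instance is therefore one for the original. From now on $\beta=0$.

Section 2.1 states the lower bound. Section 2.2 contains the algorithm and its entire analysis.

### 2.1 A Lower Bound on the Number of Queries

**Theorem 2.1.** *Let $T\ge256$, $N\ge 3T$ and $\varepsilon\le 1/18$. A randomized algorithm whose expected cost is at most $(1+\varepsilon)\,\mathrm{opt}$ on every instance makes $\Omega((N/T)\log T)$ queries in expectation on some instance.*

The reason is that two tickets $T-1$ days apart can share a card only if it is bought on exactly the right day. Naming that day takes $\log T$ bits, and on such instances a query reveals $O(1)$ bits. The proof is in Appendix A.

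### 2.2 A Simple Algorithm

Let $F(t)=\sum_{i<\min\{t,N\}}c_i$ and $W=F(N)$. The function $F$ is nondecreasing, and evaluating it takes at most one query. The algorithm rests on two observations.

(a) Lay the tickets end to end, so that day $i$ occupies the segment $[F(i),F(i+1))$ of $[0,W)$. A card bought on day $s$ then covers the segment $[F(s),F(s+T))$. The cost of $S$ is $B|S|$ plus the length of the uncovered part of $[0,W)$.

(b) For $y\ge0$, let $d(y)$ be the last day $s\in\{0,\dots,N-1\}$ with $F(s)\le y$. Among the cards whose segments start at or before $y$, the one bought on day $d(y)$ reaches furthest.

We will spend money in multiples of a unit $\delta$, which is chosen after a first round of queries. Let $n=\lceil N/T\rceil$, and query $F(T),F(2T),\dots,F(nT)=W$. *Block* $j$ consists of the days in $[jT,(j+1)T)$ and has total price $w_j=F((j+1)T)-F(jT)$. In particular $w_n=0$. Define

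$$U=\sum_{j=0}^{n-1}\min\{B,w_j\},\qquad h=\big|\{0\le j<n:\ w_j+w_{j+1}>B\}\big|.$$

**Fact 2.2.**

1. $\mathrm{opt}\le U\le2\,\mathrm{opt}$.
2. Some optimal schedule has at most $h$ cards, with disjoint validity periods.
3. $h\le 2b$.

*Proof.* (1) Buying a card at the start of each block with $w_j>B$ gives a schedule of cost $U$. Conversely, the cards of any schedule $S$ meet at most $2|S|$ blocks, which contribute at most $2B|S|$ to $U$. All other blocks are paid in full by $S$. So $U\le2\,\mathrm{cost}(S)$.

(2) Among the optimal schedules with fewest cards, take one with the largest sum of purchase days. A card bought while an earlier one is valid could be delayed by a day, or deleted, without uncovering any day. So the validity periods are disjoint, and each block contains at most one purchase. Each card covers tickets worth more than $B$, since otherwise it could be deleted. Hence a purchase in block $j$ implies $w_j+w_{j+1}>B$.

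(3) If $w_j+w_{j+1}>B$, an optimal solution of the doubled instance buys a card on day $(j-1)T$, $jT$ or $(j+1)T$, since otherwise adding one on day $jT$ would improve it. Thus $h\le3b'$. Also $h\le n\le 2N/T$. □

**The algorithm.** If $\varepsilon\geq1$, return the schedule of cost $U$. If $h=0$, return the empty schedule. By Fact 2.2, both answers are good enough, and they use only $n$ queries. In the remaining case $U>0$, and we set

$$\delta=\frac{\varepsilon U}{6h},\qquad m=\lceil B/\delta\rceil .$$

One unit of budget pays for tickets of length $\delta$, and $m$ units pay for a card. Accordingly, let $y_0=0$ and

$$\boxed{\,y_k=\max\big\{\,y_{k-1}+\delta,\ \ F\big(d(y_{k-m})+T\big)\,\big\}\,}\tag{3}$$

for $k\ge1$, where the second term is omitted if $k<m$. Let $S_0=\emptyset$. Put $S_k=S_{k-1}$ if the first term attains the maximum, and $S_k=S_{k-m}\cup\{d(y_{k-m})\}$ otherwise. The algorithm stops at the first index $K$ with $y_K\ge W$ and returns $S_K$.

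**Theorem 2.3.** *For every $\varepsilon>0$, this deterministic algorithm returns a schedule of cost at most $(1+\varepsilon)\,\mathrm{opt}$ using*

$$O\!\left(\frac NT+\frac b\varepsilon\log T\right)$$

*queries. In particular, for $\varepsilon\le1$ it uses $O\big(\frac{N}{\varepsilon T}\log T\big)$ queries.*

*Proof.* We may assume $\varepsilon<1$ and $h\ge1$.

*The output costs at most $K\delta$.* We show by induction that $B|S_k|$, plus the length of the part of $[0,y_k)$ left uncovered by $S_k$, is at most $k\delta$. This is clear for $k=0$. If the first term of (3) is chosen, the quantity exceeds that for $k-1$ by at most $\delta$. If the second is chosen, the card bought on day $d(y_{k-m})$ covers all of $[y_{k-m},y_k)$, so the quantity exceeds that for $k-m$ by at most $B\le m\delta$. Since $y_K\ge W$, observation (a) gives $\mathrm{cost}(S_K)\le K\delta$.

*The recurrence keeps up with the optimum.* For all $x,a\ge0$ and every day $s$, the two terms of (3) give

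$$y_k\ge x\ \Longrightarrow\ y_{k+\lceil a/\delta\rceil}\ge x+a,\qquad\qquad y_k\ge F(s)\ \Longrightarrow\ y_{k+m}\ge F(s+T).$$

The second implication holds because $y_k\ge F(s)$ forces $d(y_k)\ge s$.

The schedule in Fact 2.2(2) divides $[0,W)$ into $r\le h$ card segments and $r+1$ uncovered gaps. Let the gaps have lengths $a_0,\dots,a_r\ge0$, so that $\mathrm{opt}=rB+\sum_i a_i$. Start from $y_0=0$ and move from left to right, applying the first implication to each gap and the second to each card. This reaches $W$, and so

$$K\le r\lceil B/\delta\rceil+\sum_{i=0}^r\lceil a_i/\delta\rceil\le\frac{\mathrm{opt}}\delta+2r+1\le\frac{\mathrm{opt}}\delta+3h.\tag{4}$$

Consequently,

$$\mathrm{cost}(S_K)\le K\delta\le\mathrm{opt}+3h\delta=\mathrm{opt}+\varepsilon U/2\le(1+\varepsilon)\,\mathrm{opt}.$$

*Counting queries.* By (4) and $\mathrm{opt}\le U$, we have $K\le6h/\varepsilon+3h\le9h/\varepsilon$. Each step of (3) evaluates $F(d(y)+T)$ for at most one $y$. The day $d(y)$ lies in the last block $j<n$ with $F(jT)\le y$, which is known from the first round. Binary search in that block finds $d(y)$ with at most $\lceil\log_2T\rceil$ queries, and one more gives $F(d(y)+T)$. The total is at most

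$$n+\frac{9h}{\varepsilon}\big(\lceil\log_2T\rceil+1\big),$$

and $h\le2b$ completes the proof. □

*Remark 2.4.* Theorem 3.7 of Drygala et al. is phrased as the construction of a set $D$ of days such that allowing purchases only in $D$ loses a factor of at most $1+\varepsilon$. The set $D=S_K$ has this property.

Our algorithm does not need to be told $b$. If it is given any other upper bound $\bar b$ on the number of cards in an optimal schedule, it may replace $h$ by $\min\{h,\lfloor\bar b\rfloor\}$. The schedule in Fact 2.2(2) has the fewest cards of any optimum, so the same proof gives Theorem 2.3 with $\bar b$ in place of $b$.

## A Deferred Proof from Section 2.1

*Proof of Theorem 2.1.* Take $\beta=0$, $B=3$ and $\ell=\lfloor N/(3T)\rfloor$. For $0\le j<\ell$, *section* $j$ is the interval $[3jT,3(j+1)T)$. Independently for each $j$, choose $x_j$ uniformly from the first $T$ days of section $j$. Place tickets of price $2$ on days $x_j$ and $x_j+T-1$. All other prices are zero.

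No card covers tickets from two sections, and only the card bought on day $x_j$ covers both tickets of section $j$. Without that card, each of the two tickets costs $2$ or needs a card of its own. Hence a schedule containing exactly $H$ of the days $x_j$ costs at least $3H+4(\ell-H)=4\ell-H$, and $\mathrm{opt}=3\ell$. Call a schedule $S$ *good* if it costs at most $7\ell/2$. A good schedule has $H\ge\ell/2$ and $|S|\le2\ell$.

Fix a schedule $S$ with $|S|\le2\ell$, and let $s_j$ be its number of purchases in section $j$. Then $\Pr[x_j\in S]\le s_j/T$, so by independence

$$\mathbb E\big[T^H\big]\le\prod_j(1+s_j)\le2^{|S|}\le4^\ell .$$

By Markov's inequality, every fixed schedule is therefore good with probability at most $(4/\sqrt T)^\ell$.

Suppose that the algorithm makes at most $Q$ queries in expectation on every instance. Its expected excess over $\mathrm{opt}$ is at most $3\varepsilon\ell\le\ell/6$. By Markov's inequality, its output fails to be good with probability at most $1/3$, and it makes more than $3Q$ queries with probability at most $1/3$. We can thus fix its random choices so that, with probability at least $1/3$ over the instance, it outputs a good schedule within $3Q$ queries.

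A query interval partly overlaps at most two sections. Each of these contributes $0$, $2$ or $4$ to the answer, and the contributions of all other sections are known in advance. So each query has at most five possible answers, and the algorithm can output at most $5^{3Q}$ different schedules within $3Q$ queries. A union bound gives

$$\frac13\le5^{3Q}\Big(\frac4{\sqrt T}\Big)^{\ell}.$$

Hence $Q\ge\ell\,\log_{125}(\sqrt T/12)$, which is $\Omega((N/T)\log T)$ for $T\ge256$ and $N\ge3T$. □
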